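# Multiplier Rules on Products of Arbitrary Sets in Euclidean Space: A Necessary and Sufficient Qualification

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let each member of a family of sets in Euclidean spaces be assigned a cone of normals at a base point. Neither the sets nor the cones need be closed or convex. We determine when the Fritz John rule with these cones holds on every finite product of the sets, for all programs with finitely many constraints whose data are continuous near the point and differentiable at it. This happens exactly when certain local degrees are nonzero, at arbitrarily small scales, in one fixed cohomology theory. That theory is either integral cohomology or a Morava K-theory, and no theory can be removed from this list. For closed sets and the polars of their tangent cones, the criterion is expressed in terms of the separate sets, and it involves the growth of torsion as the scale tends to zero. With the weak cone of tangents, this second criterion remains sufficient in reflexive Banach spaces, but it is not necessary in Hilbert space.

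## 1. Introduction

Let $X$ be a Banach space, $Y$ a finite-dimensional space, and $A_x\subseteq X$, $A_y\subseteq Y$ arbitrary sets. We study the problem

$$\text{maximize } f(x),\quad\text{subject to } x\in S=A_x\cap g^{-1}(A_y),\tag{1.1}$$

at a local solution, which we place at the origin, with $g(0)=0$. Throughout, the data are continuous near the origin and Fréchet differentiable there. A multiplier rule attaches cones $C_x\subseteq X^*$ and $C_y\subseteq Y^*$ to the two sets, independently of $f$ and $g$, and asserts that

$$\lambda Df(0)=y^*\circ Dg(0)+x^*\tag{1.2}$$

for some $\lambda\ge0$, $x^*\in C_x$, $y^*\in C_y$ with $(\lambda,y^*)\ne0$.

Gould and Tolle [6], continuing work of Guignard [7], proved that in a reflexive space the derivatives of the objective functions locally maximized at a point of a set fill out the polar of its weak cone of tangents. This identifies the smallest cone that any rule can use. It leaves open which cones remain valid when sets are combined with one another and with equations.

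Many sufficient conditions are known. Halkin [8] used Brouwer's theorem to treat equations under the present smoothness assumptions, and Boltyanskii's method of tents [2] treats sets that contain continuous images of their approximating cones. The Clarke tangent cone obeys an intersection principle for a different reason [15]. These theories cannot simply be merged. Bressan [3] found a Boltyanskii cone and a Clarke cone that together violate the intersection principle, and Sussmann [14] deduced that Clarke normals can fail in the maximum principle for differentiable data. Conditions under which a Clarke cone is of the first type, in a generalized sense, are given by Motta, Palladino and Rampazzo [10]. Validity is thus a property of a *family* of sets and cones. Since imposing several set constraints amounts to forming a product, we ask that the rule hold on every finite product from the family.

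Theorem 1 characterizes these families in finite dimensions, with no hypothesis on the sets or the cones. Every such rule follows from a degree argument in integral cohomology or in a single Morava K-theory. Theorem 2 treats the cones of Gould and Tolle and eliminates the products from the criterion. Its condition is sufficient in reflexive spaces and necessary for closed sets in finite dimensions. Examples show that each theory is needed, that integer coefficients cannot be replaced by fields, and that necessity fails in Hilbert space. For continuously differentiable data the conditions are still sufficient, but we do not assert their necessity.

The deep result on which we rely is the nilpotence theorem, in the form given by Hopkins and Smith [9]; see Balmer [1] for its interpretation through residue fields. An arbitrary set presents infinitely many different complexes near a point, and they need not be finite. We therefore derive a version with an exponent that depends only on dimension. The use of cohomotopy to decide whether zeros can be perturbed away is classical and is developed by Franek and Krčál [5]. Related phenomena for products occur in dimension theory [4]. From [6] we borrow a weak compactness argument and the device of subtracting a function of order $o(\|x\|)$ from the objective.

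## 2. Definitions and terminology

Products of normed spaces carry the maximum norm, and $|\cdot|$ is the maximum norm of $\mathbb R^m$. Vector inequalities are read by components, and $\mathbf 1=(1,\dots,1)$. The polar of $B$ is $B'=\{x^*:x^*\le0\text{ on }B\}$.

**DEFINITION 1.** A *pair* $(A,C)$ in $X$ consists of a set $A\subseteq X$ and a cone $C\subseteq X^*$, each containing $0$. The product of two pairs is $(A_1\times A_2,C_1\times C_2)$. For a family $\mathcal F$ of pairs, $\mathcal F^\times$ consists of the finite products, with repetitions allowed, of members of $\mathcal F$ and of the pair $(\mathbb R,\{0\})$.

The last pair represents a free variable.

**DEFINITION 2.** Consider the programs

$$\text{maximize } f(x),\quad\text{subject to } x\in A,\ \ g(x)\le0,\ \ h(x)=0,\tag{2.1}$$

where $f,g,h$ take values in $\mathbb R,\mathbb R^l,\mathbb R^m$ and vanish at $0$. The pair $(A,C)$ is *qualified* if, whenever $0$ is a local solution of such a program, there are multipliers $(\lambda,\mu,\nu)\ne0$ with $\lambda\ge0$, $\mu\ge0$ and

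$$\lambda Df(0)-\mu Dg(0)-\nu Dh(0)\in C.\tag{2.2}$$

The family $\mathcal F$ is *compatible* if every pair in $\mathcal F^\times$ is qualified.

Compatibility gives (1.2) for any $(A_x,C_x)$ and $(A_y,C_y)$ in $\mathcal F^\times$ with $Y$ finite-dimensional. To see this, apply (2.2) on $A_x\times A_y$ to the equation $g(x)-y=0$.

**DEFINITION 3** [6]. The *weak cone of tangents* $T_w(A)$ consists of the weak limits of sequences $\lambda_jx_j$, where $\lambda_j\ge0$, $x_j\in A$ and $x_j\to0$. Its closed convex hull is $R_w(A)$. A family of sets containing $0$ is called compatible if the pairs $(A,T_w'(A))$ form a compatible family.

For a prime $p$ and an integer $k\ge1$, let $K(p,k)$ be the Morava K-theory of height $k$ at $p$ [9], [12]. It is a multiplicative cohomology theory with a Künneth isomorphism for finite complexes. Its coefficients form the graded field $\mathbb F_p[v,v^{-1}]$, with period $2(p^k-1)$. The *basic theories* are integral cohomology $H\mathbb Z$ and the theories $K(p,k)$. The proofs also use stable cohomotopy, represented by the sphere spectrum $\mathbb S$.

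Let $\psi:X\to\mathbb R^m$ be continuous and affine, and put $Z^\varepsilon=\{x\in Z:|\psi(x)|\ge\varepsilon\}$. We need the groups $E^*(Z,Z^\varepsilon)$ of a multiplicative theory $E$ in two cases. If $Z$ is compact, they are the Čech groups. If $Z$ is any subset of $\mathbb R^n$, they are the direct limits of $E^*(U,U^\varepsilon)$ over the open sets $U\supseteq Z$. Each such $(U,U^\varepsilon)$ is a locally finite simplicial pair of dimension at most $n$. The two definitions agree when both apply.

**DEFINITION 4.** The *degree* $\deg_E(\psi,Z,\varepsilon)\in E^m(Z,Z^\varepsilon)$ is the pullback by $\psi$ of the canonical generator of $E^m(\mathbb R^m,\mathbb R^m\setminus0)$.

The degree has the following properties.

(i) If $Z_1\subseteq Z$ and $\varepsilon_1\ge\varepsilon$, restriction carries $\deg_E(\psi,Z,\varepsilon)$ to $\deg_E(\psi,Z_1,\varepsilon_1)$.

(ii) Suppose that $\deg_E(\psi,Z,\varepsilon)\ne0$, that $\varphi$ is continuous near $Z$, and that $|\varphi-\psi|<\varepsilon$ on $Z$. Then $\varphi$ has a zero in $Z$.

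(iii) The degree of $\psi_1\times\dots\times\psi_r$ on $Z_1\times\dots\times Z_r$ is, up to sign, the cross product of the degrees $e_i$ of the factors.

(iv) Let the $Z_i$ be compact. For $E=K(p,k)$, this cross product is nonzero exactly when every $e_i$ is nonzero. For $E=H\mathbb Z$, it is nonzero exactly when $e_1\otimes\dots\otimes e_r\ne0$.

For (ii), a map $\varphi$ without zeros pulls the generator back to zero, and the linear homotopy from $\psi$ to $\varphi$ is a homotopy of pairs. This remains true on a neighborhood of $Z$. Property (iv) follows by direct limits from the Künneth theorems for finite complexes, where the integral cross product is a split injection.

**DEFINITION 5.** A *test* for $(A,C)$ is a system

$$Lx=b,\qquad Mx\le c,$$

with $L:X\to\mathbb R^m$ and $M:X\to\mathbb R^l$ continuous and linear, such that

$$\mu\ge0,\quad(\mu,\nu)\ne0,\quad-(\mu M+\nu L)\in C\quad\Longrightarrow\quad\mu c+\nu b>0.\tag{2.3}$$

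Its *window* at scale $t>0$ is

$$Z(\varepsilon,t)=\{x:\ tx\in A,\ \|x\|\le1/\varepsilon,\ Mx\le c\}.$$

The test is *$E$-null* if, for each $\varepsilon>0$, $\deg_E(L-b,Z(\varepsilon,t),\varepsilon)=0$ for all sufficiently small $t$.

Condition (2.3) says that $C$ contains no certificate of infeasibility for the system. It forces $L$ to be onto, since $\nu L=0$ with $\nu\ne0$ would give $\pm\nu b>0$.

Tests for several pairs, imposed on the separate variables, form a test for the product pair. Indeed, every nonzero block of $(\mu,\nu)$ contributes a positive term in (2.3). The window of the product is the product of the windows. By (iii), the product test is $E$-null if any one of its factors is.

## 3. Statement of main results

**THEOREM 1.** *A family $\mathcal F$ of pairs in finite-dimensional spaces is compatible if and only if there is a basic theory $E$ such that no test for any pair in $\mathcal F^\times$ is $E$-null.*

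The same theory serves for all the sets, products and scales. The family may be uncountable, and the dimensions need not be bounded.

For the cones of Gould and Tolle, the sets can be examined separately. Let $\mathcal A$ be a family of sets containing $0$ in reflexive spaces. A *probe* of $\mathcal A$ is a triple $(A,L,b)$, where $A\in\mathcal A$, $L$ is a continuous linear map into some $\mathbb R^m$, and $b\in\operatorname{int}L(R_w(A))$. Put

$$A(\varepsilon,t)=\{x:\ tx\in A,\ \|x\|\le1/\varepsilon\}.$$

We say that probes $(A_i,L_i,b_i)$, $1\le i\le r$, *frequently* have degrees with a given property if the following holds. For some $\varepsilon>0$ and arbitrarily small $t$, there are compact sets $Z_i\subseteq A_i(\varepsilon,t)$ such that the $r$ elements $\deg_E(L_i-b_i,Z_i,\varepsilon)$ have that property. Consider two conditions on $\mathcal A$.

**(I)** There is a theory $K(p,k)$ in which any finitely many probes frequently have degrees that are all nonzero.

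**(II)** For each $\theta\in(0,1)$, any finitely many probes frequently have integral degrees $e_i\in H_i=H^{m_i}(Z_i,Z_i^\varepsilon;\mathbb Z)$ satisfying one of the following:

- every $e_i$ has infinite order;
- for some prime power $q$, every $e_i$ has order at least $q^\theta$ in $H_i/qH_i$.

In (II), $q$ may depend on $t$. By property (i), $\varepsilon$ can always be decreased in either condition, and one may take $Z_i=A_i(\varepsilon,t)$ whenever this set is compact.

**THEOREM 2.** (a) *A family of sets containing $0$ in reflexive Banach spaces is compatible if it satisfies* (I) *or* (II).

(b) *Every compatible family of closed sets in finite-dimensional spaces satisfies* (I) *or* (II).

*If $R_w(A)$ spans a space of finite dimension $d$, then in* (a) *it suffices to use those probes of $A$ in which $L$ is one fixed map taking that space isomorphically onto $\mathbb R^d$.*

As in [6], let $DF(0)$ be the set of derivatives of the objective functions for which $0$ solves (1.1) locally, and let $B_w^*(0)=\{y^*\circ Dg(0):y^*\in T_w'(A_y)\}$.

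**COROLLARY 1.** *Let $X$ be reflexive, $Y$ finite-dimensional and $g$ differentiable. Suppose that $\{A_x,A_y\}$ satisfies* (I) *or* (II) *and that*

$$Dg(0)R_w(A_x)-R_w(A_y)=Y.\tag{3.1}$$

*Then $DF(0)=T_w'(S)=B_w^*(0)+T_w'(A_x)$.*

When $A_x=X$, it follows that the weak constraint qualification of [6] holds and that $B_w^*(0)$ is closed.

**COROLLARY 2.** *A family of closed subsets of $\mathbb R^n$ containing $0$ is compatible if and only if it satisfies* (II), *or satisfies* (I) *for one of the finitely many theories with $2p^k\le n+3$.*

## 4. Proof of theorem 1

We use the nilpotence theorem in the following form [9, Theorem 3(iii)]. *A map from a finite spectrum to a $p$-local spectrum has a null smash power if it induces zero in rational homology, in mod $p$ homology, and in $K(p,k)$-homology for every $k\ge1$.*

A map of spectra $\sigma:P\to\mathbb S$ is said to *vanish in* $E$ if its composite with the unit $\mathbb S\to E$ is null. In the first two lemmas, $D\ge0$ and $P$ is a CW spectrum, possibly infinite, whose cells have dimensions in $[-D,D]$.

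**LEMMA 4.1.** *If $2(p^k-1)>D+1$, then $\sigma$ vanishes in $K(p,k)$ if and only if it vanishes in mod $p$ cohomology.*

*Proof.* The connective cover of $K(p,k)$ maps both to $K(p,k)$ and to $H\mathbb F_p$, preserving the units. Both maps induce isomorphisms on $\pi_i$ for $|i|\le D+1$. The cofiber $Q$ of either map therefore has $\pi_iQ=0$ for $-D\le i\le D+1$. Induction over the skeleta gives $[P,Q]=[\Sigma P,Q]=0$. Thus both maps induce isomorphisms on $[P,\,\cdot\,]$. ∎

**LEMMA 4.2.** *For each $D$ there are a finite set $\mathcal E_D$ of basic theories and an integer $N_D$ such that $\sigma^{\wedge N_D}=0$ for every $P$ and every $\sigma:P\to\mathbb S$ that vanishes in all members of $\mathcal E_D$.*

*Proof.* We construct one finite spectrum through which all these maps factor. Let $\mathcal E_D$ consist of $H\mathbb Z$ and the theories $K(p,k)$ with $2(p^k-1)\le D+2$. Let $B$ be the product of their covers $\tau_{\ge-D}E$, obtained by removing the homotopy groups below degree $-D$. The units lift to a map $\mathbb S\to B$, whose fiber we call $F$.

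The homotopy groups of $F$ are finitely generated and vanish below degree $-D-1$. Hence $F$ has a CW model with finitely many cells in each dimension and none below $-D-1$. Let $G$ be its $D$-skeleton, and let $\gamma:G\to\mathbb S$ be the resulting map.

By construction $\gamma$ vanishes in each member of $\mathcal E_D$. In particular it vanishes in rational and in mod $p$ cohomology. By Lemma 4.1, with $D+1$ in place of $D$, it vanishes in all remaining theories $K(p,k)$. Since $G$ is finite, the Spanier–Whitehead dual $u:\mathbb S\to G^\vee$ induces zero in all the corresponding homology theories.

Being rationally zero, $u$ has finite order $r$. By the nilpotence theorem there is an $N_D\ge1$ such that $u^{\wedge N_D}$ is zero after localization at each prime dividing $r$. This element is also annihilated by $r$, so it is zero. Dualizing gives $\gamma^{\wedge N_D}=0$.

Now let $\sigma$ be as in the statement. Since $P$ has no cells below $-D$, the map $[P,\tau_{\ge-D}E]\to[P,E]$ is injective. Hence $P\to\mathbb S\to B$ is null, and $\sigma$ lifts to $F$. By cellular approximation the lift can be taken into $G$. Thus $\sigma^{\wedge N_D}$ factors through $\gamma^{\wedge N_D}=0$. ∎

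**LEMMA 4.3.** *Let $Z\subseteq\mathbb R^n$, let $\psi:\mathbb R^n\to\mathbb R^m$ be affine, and let $n\le2m-4$. If $\deg_{\mathbb S}(\psi,Z,\varepsilon)=0$, there is a continuous $\varphi:\mathbb R^n\to\mathbb R^m$ that has no zero in $Z$ and satisfies $|\varphi-\psi|\le2\varepsilon$ everywhere.*

*Proof.* Choose an open $U\supseteq Z$ on which the degree is already zero. In the exact sequence

$$\mathbb S^{m-1}(U)\to\mathbb S^{m-1}(U^\varepsilon)\to\mathbb S^m(U,U^\varepsilon)$$

of stable cohomotopy groups, the class of $\psi:U^\varepsilon\to\mathbb R^m\setminus0$ maps to that degree, up to sign. It therefore comes from $U$.

By Freudenthal's theorem, stable and ordinary homotopy classes of maps into the $(m-1)$-sphere coincide on complexes of dimension at most $2m-4$. The homotopy extension property now gives a continuous $\beta:U\to\mathbb R^m\setminus0$ equal to $\psi$ on $U^\varepsilon$.

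Let $\chi:\mathbb R^n\to[0,1]$ be continuous and positive exactly on $U$. Put

$$\varphi=(|\psi|-\varepsilon)^+\frac{\psi}{|\psi|}+\varepsilon\chi\frac{\beta}{|\beta|},$$

where a term is zero when its scalar coefficient is zero. This map is continuous and within $2\varepsilon$ of $\psi$. On $U$ it is a positive multiple of $\beta$. ∎

Maps obtained in this way at different scales may be impossible to join without creating zeros. We avoid joining them by using two copies of the set alternately.

**LEMMA 4.4.** *If a pair $(A,C)$ in $\mathbb R^n$ has an $\mathbb S$-null test, then $\{(A,C)\}$ is not compatible.*

*Proof.* Multiplying by $(\mathbb R,\{0\})$, with the test $x=0$, increases both $n$ and $m$ by one and keeps the test null. We may thus assume that $n\le2m-4$.

Choose $s_0>0$ and a function $\varepsilon(t)\in(0,1]$, tending to zero with $t$, such that the degree at $(\varepsilon(t),t)$ vanishes for $0<t\le s_0$. Lemma 4.3 and a change of scale give continuous maps $h_t:\mathbb R^n\to\mathbb R^m$ such that $|h_t(x)-(Lx-tb)|\le2\varepsilon(t)t$ and

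$$h_t(x)\ne0\quad\text{if } x\in A,\ \ \|x\|\le t/\varepsilon(t),\ \ Mx\le tc.\tag{4.1}$$

Each $t$ lies in an open interval $I_t\subseteq(t/2,2t)$ such that, for all $s\in I_t$ and all $x$,

$$sc-s^2\mathbf 1\le tc,\qquad|h_t(x)-(Lx-sb)|\le3\varepsilon(t)s.\tag{4.2}$$

Subdivide each interval $[2^{-i-1}s_0,2^{-i}s_0]$ finely enough to obtain $s_0>s_1>\dots\to0$ and points $t_j$ with $[s_{j+1},s_j]\subseteq I_{t_j}$. Then $t_j\to0$ and $\varepsilon_j:=\varepsilon(t_j)\to0$.

Choose continuous functions $\chi_j:\mathbb R\to[0,1]$, equal to $1$ on $[s_{j+1},s_j]$ and supported in $I_{t_j}$, such that functions with indices of equal parity have disjoint supports. For $i=0,1$ define

$$h^i(x,s)=Lx-sb+\sum_{j\equiv i\ (\mathrm{mod}\ 2)}\chi_j(s)\big[h_{t_j}(x)-(Lx-sb)\big].$$

The sum vanishes for $s\le0$ and is locally finite for $s>0$. By (4.2) it is $o(|s|)$ uniformly in $x$. Thus $h^i$ is continuous, and its derivative at the origin is $(x,s)\mapsto Lx-sb$.

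The bound on $\|x\|$ in (4.1) will be enforced by the objective function. For $r\ge0$ put

$$\omega(r)=\sup_j\ \min\{2t_j,\ (4\varepsilon_jr-2t_j)^+\}.$$

This function is Lipschitz and nondecreasing. Its $j$th term is at most $4\varepsilon_jr$ and vanishes for $r\le t_j/2$, so $\omega(r)=o(r)$ as $r\to0$. Moreover, $\omega(t_j/\varepsilon_j)\ge2t_j>s_j$.

On $A\times A\times\mathbb R$ consider the program

$$\begin{aligned}&\text{maximize}&&s-\omega(\max\{\|x^0\|,\|x^1\|\}),\\&\text{subject to}&&Mx^i-sc+s^2\mathbf 1\le0,\quad h^i(x^i,s)=0\qquad(i=0,1).\end{aligned}$$

Suppose that a feasible point with $s\le s_0$ has a positive objective value. Then $s\in[s_{j+1},s_j]$ for some $j$. Take $i\equiv j\pmod2$. Since $\omega(\|x^i\|)<s$, we have $\|x^i\|\le t_j/\varepsilon_j$. By (4.2), $Mx^i\le t_jc$. Hence $h^i(x^i,s)=h_{t_j}(x^i)\ne0$ by (4.1), a contradiction. The origin is therefore a local solution.

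Multipliers for this program would satisfy

$$-(\mu^iM+\nu^iL)\in C\quad(i=0,1),\qquad\lambda+\sum_i(\mu^ic+\nu^ib)=0.$$

By (2.3) and $\lambda\ge0$, all of them would be zero. ∎

*Proof of theorem 1.* Suppose first that a theory $E$ exists as stated. Let (2.1) be a program on a pair in $\mathcal F^\times$ for which there are no multipliers. The system

$$Dh(0)x=0,\qquad-Df(0)x\le-1,\qquad Dg(0)x\le-\mathbf 1$$

is then a test, because the premise of (2.3) is never satisfied. For some $\varepsilon>0$, its degree is nonzero at arbitrarily small $t$.

On $\|x\|\le1/\varepsilon$, the map $h(tx)/t$ converges uniformly to $Dh(0)x$. By property (ii) there are arbitrarily small $t$ and points $x\in Z(\varepsilon,t)$ with $h(tx)=0$. For these points $f(tx)\ge t-o(t)>0$ and $g(tx)\le-t\mathbf 1+o(t)<0$. Thus $0$ is not a local solution, and $\mathcal F$ is compatible.

Conversely, suppose that every basic theory has a null test on some pair in $\mathcal F^\times$. For an open $U\subseteq\mathbb R^n$, the stable degree of a test is a map

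$$\Sigma^{-m}\Sigma^\infty(U/U^\varepsilon)\to\mathbb S,$$

with a disjoint base point added if $U^\varepsilon$ is empty. Since $m\le n$, its domain has cells in $[-n,n]$.

By Lemma 4.1, an $H\mathbb Z$-null test is null for all but finitely many basic theories. Multiply it by a null test for each exception. We obtain a single test, in some $\mathbb R^n$, that is null for every basic theory.

Fix $\varepsilon$. For all sufficiently small $t$, the degrees of this test vanish in the finitely many theories of $\mathcal E_n$. They vanish on a common open neighborhood $U$ of the window. By Lemma 4.2, the stable degree of the $N_n$th power of the test vanishes on $U^{N_n}$. The exponent $N_n$ is independent of $\varepsilon$, $t$ and $U$, so this power is $\mathbb S$-null. Lemma 4.4 shows that $\mathcal F$ is not compatible. ∎

## 5. Proof of theorem 2

The first lemma explains the form of condition (II).

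**LEMMA 5.1.** *Let $e_i$ be an element of an abelian group $H_i$, $1\le i\le r$, and put $e=e_1\otimes\dots\otimes e_r$.*

(a) *If the $e_i$ satisfy one of the alternatives in* (II) *with $\theta>1-1/r$, then $e\ne0$.*

(b) *If $N\ge2$ and $e^{\otimes(N+1)}\ne0$, they satisfy one of those alternatives with $\theta=1-1/N$.*

*Proof.* (a) If all $e_i$ have infinite order, tensor with $\mathbb Q$. Otherwise let $o_i\ge q^\theta$ be the order of $e_i$ in $H_i/qH_i$. The ring $\mathbb Z/q$ is injective over itself, so some homomorphism $H_i\to\mathbb Z/q$ takes $e_i$ to $q/o_i$. The product of these homomorphisms takes $e$ to $\prod(q/o_i)$. This positive integer is at most $q^{r(1-\theta)}<q$.

(b) Suppose that some $e_i$ has finite order $d$, so that $de=0$. If $e^{\otimes N}$ were divisible by $d$, then $e^{\otimes N}\otimes e$ would vanish. Hence $e^{\otimes N}$ is nonzero modulo some prime power $p^a$ dividing $d$.

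Each $H_i/p^aH_i$ has bounded exponent and is therefore a direct sum of cyclic groups. So $e^{\otimes N}$ has a nonzero component in some tensor product of cyclic summands $\mathbb Z/p^{a_{ij}}$, where $1\le i\le r$ and $1\le j\le N$. Write the component of $e_i$ in $\mathbb Z/p^{a_{ij}}$ as a unit times $p^{c_{ij}}$. Then

$$\sum_{i,j}c_{ij}<k:=\min_{i,j}a_{ij}.$$

For each $i$, some $c_{ij}$ is less than $k/N$. Reducing that summand modulo $q=p^k$ shows that $e_i$ has order at least $p^{k-c_{ij}}\ge q^{1-1/N}$ in $H_i/qH_i$. ∎

**LEMMA 5.2.** *Let $(A,L,b)$ be a probe with $A$ convex. For all small $\varepsilon$ and $t$, there is a compact $Z\subseteq A(\varepsilon,t)$ for which $E^*(Z,Z^\varepsilon)$ is freely generated by the degree, in every theory $E$. Consequently, adjoining convex sets to a family preserves* (I) *and* (II).

*Proof.* The cone $\Gamma_0=\bigcup_{\lambda>0}\lambda A$ is convex and dense in $R_w(A)$, so $b\in\operatorname{int}L(\Gamma_0)$. Choose $v_0,\dots,v_m\in\Gamma_0$ whose images span a simplex with $b$ in its interior, and let $Z$ be their convex hull. Then $tZ\subseteq A$ for small $t$, and $L$ maps $Z$ homeomorphically onto that simplex. The assertion follows by excision. ∎

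**LEMMA 5.3.** *Let $\mathcal A$ be a family of sets in reflexive spaces. Suppose that for any finitely many probes $(A_i,L_i,b_i)$ of $\mathcal A\cup\{\mathbb R\}$ there is an $\varepsilon>0$ with the following property. For arbitrarily small $t$ there are compact $Z_i\subseteq A_i(\varepsilon,t)$ such that $\prod(L_i-b_i)$ has nonzero degree on $\prod Z_i$ in some theory, which may depend on $t$. Then $\mathcal A$ is compatible. The probes may be restricted as in the last sentence of Theorem 2.*

*Proof.* Let $A=\prod A_i\subseteq\prod X_i$ be a product of members of $\mathcal A\cup\{\mathbb R\}$. Put $\Gamma=\prod R_w(A_i)$, so that $\prod T_w'(A_i)=\Gamma'$. Let $\Phi=(f,g,h)$ be the data of a program on $A$ that has no multipliers. Then $Dh(0)\Gamma=\mathbb R^m$, and there is a $v\in\Gamma$ with

$$Df(0)v>0,\qquad Dg(0)v<0,\qquad Dh(0)v=0.$$

If either assertion failed, separation of convex sets in finite dimensions would supply multipliers.

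For each $i$, choose a continuous linear $L_i:X_i\to\mathbb R^{m_i}$ such that $L_i(R_w(A_i))$ has interior points and the restriction of $D\Phi(0)$ to $R_w(A_i)$ factors linearly through $L_i$. One may take $D\Phi(0)|_{X_i}$ followed by a projection onto the span of the image of $R_w(A_i)$. The fixed map in Theorem 2 also serves, when it exists.

With $L=\prod L_i$, we obtain a linear map $\Lambda=(\Lambda_f,\Lambda_g,\Lambda_h)$ such that $D\Phi(0)=\Lambda L$ on $\Gamma$. Linear maps preserve relative interiors of convex sets in finite dimensions [13, Theorem 6.6]. Hence some $b'\in\operatorname{int}L(\Gamma)$ has $\Lambda_hb'=0$. For small $\eta>0$, the point $b=Lv+\eta b'$ satisfies

$$b\in\operatorname{int}L(\Gamma),\qquad\Lambda_fb>0,\qquad\Lambda_gb<0,\qquad\Lambda_hb=0.$$

Its components define probes $(A_i,L_i,b_i)$. Take $\varepsilon$ from the hypothesis.

We claim that, as $t\to0$,

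$$\Phi(tx)/t=\Lambda Lx+o(1)\quad\text{uniformly for } x\in\textstyle\prod A_i(\varepsilon,t).\tag{5.1}$$

Otherwise there are $t_j\to0$ and points $x_j$ in these sets with $|(D\Phi(0)-\Lambda L)x_j|$ bounded away from zero. By reflexivity a subsequence converges weakly. The components of its limit belong to the cones $T_w(A_i)$, so the limit lies in $\Gamma$. The finite-rank operator $D\Phi(0)-\Lambda L$ vanishes there, which is a contradiction.

Let $\Lambda_h^+$ be a right inverse of $\Lambda_h$, and set

$$\varphi_t(x)=Lx-b+\Lambda_h^+\big(h(tx)/t-\Lambda_hLx\big).$$

By (5.1) and property (ii), $\varphi_t$ has a zero $x\in\prod Z_i$ for arbitrarily small $t$. Applying $\Lambda_h$ gives $h(tx)=0$. Also $Lx=b+o(1)$, so (5.1) gives $f(tx)>0$ and $g(tx)<0$. Hence $0$ is not a local solution. ∎

*Proof of theorem 2.* (a) By Lemma 5.2 we may adjoin $\mathbb R$ to the family. Under (I), the hypothesis of Lemma 5.3 follows from property (iv). Under (II), it follows from property (iv) and Lemma 5.1(a).

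(b) Let $E$ be given by Theorem 1. A probe is a test without inequalities, because a nonzero functional that is nonnegative on $L(R_w(A))$ is positive at the interior point $b$. Its window is the compact set $A(\varepsilon,t)$.

If $E=K(p,k)$, the product of any finitely many probes is not $E$-null, and property (iii) gives (I). If $E=H\mathbb Z$, choose $N\ge2$ with $1-1/N\ge\theta$. The $(N+1)$st power of the product of the probes is not $E$-null. Property (iv) and Lemma 5.1(b) give (II). ∎

*Proof of corollary 1.* Theorem 2(a) gives (1.2) with $C_x=T_w'(A_x)$ and $C_y=T_w'(A_y)$. If $\lambda=0$, then $y^*$ is nonnegative on the left side of (3.1), so $y^*=0$, which is excluded. Thus $DF(0)\subseteq B_w^*(0)+T_w'(A_x)$.

By [6, Theorem 1] and the inclusion $S\subseteq A_x$, both summands lie in the convex cone $T_w'(S)$. This cone equals $DF(0)$ by [6, Theorem 2]. ∎

*Proof of corollary 2.* Suppose that (I) holds with $2p^k>n+3$. By Lemma 4.1 the corresponding mod $p$ degrees are nonzero. Hence (II) holds with $q=p$, and Theorem 2 gives the result. ∎

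## 6. Supplementary results

The examples in this section come from a construction that places prescribed maps at successive scales.

Fix $m\ge2$ and let $\Omega=\{u\in\mathbb R^m:|u|=1\}$. For $j\ge2$, let $a_j:Y_j\to\Omega$ be a continuous map from a finite connected polyhedron. Write $[a_j]_E\in\widetilde E^{m-1}(Y_j)$ for the pullback of the generator. Let $W_j$ be the disjoint union of $Y_j$ and the two contractible sets $\Omega_\pm=\{u\in\Omega:\pm u_1\ge-\frac12\}$. Extend $a_j$ to $W_j$ by the inclusions.

Embed all the $W_j$ in one compact subset of a hyperplane $\{\zeta_0=1\}$ in a Hilbert space $V$. If their dimensions are at most $d$, we can take $V=\mathbb R^{2d+2}$. Otherwise we use a Hilbert cube in $\ell^2$. The intervals $J_j=[1/(j\cdot j!),\,1/j!]$ are pairwise disjoint. Let $A\subseteq\mathbb R\times\mathbb R^m\times V$ be the closure of

$$\bigcup_{j\ge2}\{(s,\ r\,a_j(\zeta),\ r^2\zeta):\ s\in J_j,\ 0\le r\le1,\ \zeta\in W_j\}.$$

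This set is compact, and the closure adds only points with $s=0$. Put $\Pi(s,u,z)=(s,u)$.

**PROPOSITION 6.1.** *The cone $T_w(A)$ is $[0,\infty)\times\mathbb R^m\times\{0\}$. Let $b=(b_0,u)$ with $b_0>0$. Take $\varepsilon$, and then $t$, sufficiently small. Put $e=\deg_E(\Pi-b,A(\varepsilon,t),\varepsilon)$ and $J=[t(b_0-\varepsilon),t(b_0+\varepsilon)]$.*

(a) *If $J$ lies in no $J_j$, then $e=0$.*

(b) *If $J\subseteq J_j$ and $u=0$, then $e$ is the image of $[a_j]_E$ under a split injection.*

(c) *If $J\subseteq J_j$ and $u\ne0$, then $e$ restricts to the canonical generator on an embedded $(m+1)$-cube.*

*Proof.* On $A$ we have $\|z\|=O(|u|^2)$, which gives one inclusion for the cone. The other follows because each extended $a_j$ is onto and the ordinary tangent cone is closed.

By excision, $e$ may be computed on the part of $t^{-1}A$ lying over the cube $|\Pi x-b|\le\varepsilon$. The norm bound is inactive there. In case (a), the projection misses an interior point of the cube, so the degree vanishes.

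In case (b), the pair in question is $(J,\partial J)\times(\operatorname{cone}W_j,W_j)$. Its group in degree $m+1$ is $\widetilde E^{m-1}(W_j)$, which has $\widetilde E^{m-1}(Y_j)$ as a direct summand. The degree corresponds to the pullback of the generator by $a_j$, and its components on $\Omega_\pm$ vanish.

In case (c), the cube about $u$ projects radially into $\Omega_+$ or $\Omega_-$. That part of $W_j$ provides a continuous section of $\Pi$ over the cube. ∎

The ratio of the endpoints of $J_j$ is $j$. Given finitely many points $b$, every sufficiently large $j$ therefore admits a $t$ that puts all their intervals $J$ inside $J_j$. Consequently, for a family of sets of this kind, (I) and (II) for the probes with $L=\Pi$ reduce to the same requirements on the classes $[a_j]_E$, with "frequently" meaning "for infinitely many common indices $j$."

**EXAMPLE 6.1.** *Integer coefficients cannot be replaced by fields, and compatibility can depend on rates of growth.*

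For $0<\alpha<\beta$ put $c_j=\lceil j^\alpha\rceil$ and $d_j=\lceil j^\beta\rceil$. Let $Y_j$ be a circle with a disc attached by a map of degree $2^{d_j}$. Let $a_j$ be the collapse of $Y_j$ onto the 2-sphere, followed by a map of degree $2^{c_j}$. The construction gives a compact set $A_{\alpha,\beta}\subseteq\mathbb R^{10}$, with

$$[a_j]_{H\mathbb Z}=2^{c_j}\in\mathbb Z/2^{d_j}.$$

The classes vanish in every $K(p,k)$ and in cohomology with coefficients in any field. In characteristic 2 they are multiples of 2, and in the other cases $Y_j$ is acyclic. Nevertheless,

> *finitely many sets $A_{\alpha_i,\beta_i}$ form a compatible family exactly when the open intervals $(\alpha_i,\beta_i)$ have a common point.*

Indeed, modulo $q=2^k$ the element $2^c\in\mathbb Z/2^d$ has order $2^{(\min\{d,k\}-c)^+}$, while odd moduli give order 1. If $\max\alpha_i<\min\beta_i$, take $k$ to be the least of the exponents $d$. All ratios $c/k$ then tend to zero as $j\to\infty$, so (II) holds.

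Conversely, (II) with $\theta=2/3$ requires every $c$ to be at most $k/3$ and every $d$ to be at least $2k/3$. This is impossible if $\max\alpha_i\ge\min\beta_i$. Since (I) fails, Theorem 2 proves the assertion. In particular, each $A_{\alpha,\beta}$ alone is compatible, so $H\mathbb Z$ cannot be omitted from Theorem 1.

**EXAMPLE 6.2.** *No theory $E=K(p,k)$ can be omitted.*

The smash product of $E$ with any other basic theory is contractible [11]. Thus the unit of $E$ factors through a finite subspectrum $G$ by a map $u:\mathbb S\to G$ that is zero in integral homology. Its dual $u^\vee:G^\vee\to\mathbb S$ vanishes in $H\mathbb Z$. By Lemma 4.1 it vanishes in all but finitely many basic theories.

Enlarging $G$ preserves this vanishing and removes every exception other than $E$. The dual does not vanish in $E$, because the composite $\mathbb S\to G\wedge E\to E\wedge E\to E$ is the unit.

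Represent a suspension of $u^\vee$ by a map from a finite connected polyhedron to a sphere, and use it for every $a_j$. The resulting compact subset of Euclidean space satisfies (I). Its test $\Pi x=(1,0)$ is null in every basic theory except $E$.

**EXAMPLE 6.3.** *There are exactly $2^{2^{\aleph_0}}$ maximal compatible families of closed sets in Euclidean spaces.*

For a set $N$ of indices, let $a_j$ be the identity of the circle for $j\in N$ and a constant map otherwise. Call the resulting set $A_N$. By Theorem 2, a family of these sets is compatible exactly when all finite intersections of their index sets are infinite.

Each free ultrafilter thus gives a compatible family, which Zorn's lemma extends to a maximal one. Distinct ultrafilters give distinct extensions, and there are $2^{2^{\aleph_0}}$ of them. This is also an upper bound, since there are only $2^{\aleph_0}$ closed sets.

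**EXAMPLE 6.4.** *The necessity assertions of Theorems 1 and 2 fail for a compact set in Hilbert space.*

Let $p=p_j$ run through the odd primes. The group $\pi_{2p}(S^3)$ contains Serre's element of order $p$, detected by the Steenrod operation $P^1$. Extend it to a map

$$a_j:Y_j=S^{2p}\cup_pe^{2p+1}\to S^3.$$

Its class vanishes in integral cohomology, since $H^3(Y_j)=0$. It also vanishes in $K(p',k)$ for $p'\ne p$, since $Y_j$ is then acyclic.

The class does not vanish in $K(p,1)$. If it did, the generator on $S^3$ would extend over the mapping cone $S^3\cup e^{2p+1}\cup_pe^{2p+2}$. The first Atiyah–Hirzebruch differential for $K(p,1)$ is, up to a unit, the Milnor operation $Q_1=P^1\beta-\beta P^1$, where $\beta$ is the Bockstein. This operation is nonzero on the three-dimensional class of the cone, which prevents the extension.

Let $A$ be the compact set built from these maps. On the scales belonging to $J_j$, use the theory $K(p_j,1)$. Proposition 6.1, property (iv) and Lemmas 5.2 and 5.3 show that $\{A\}$ is compatible. Yet the test $\Pi x=(1,0)$ is null in every fixed basic theory, and neither (I) nor (II) holds.
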